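# Independent cell-wise contamination can be removed from Gaussian data, up to the variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for cell-wise outliers are usually designed one statistical task at a time. We show that, for Gaussian data, a single randomized preprocessing step can serve all tasks that concern the covariances.

We observe $n$ rows drawn from $\mathcal N(0,\Sigma)$ in dimension $p$, with $\|\Sigma\|\le1$. Independently, each cell is kept with probability $\delta$, is missing with probability $1-\pi$, and is otherwise replaced by an independent outlier. The rates $\delta$ and $\pi$ are known. The outlier laws are arbitrary, unknown and column-dependent, and outliers may form the majority of the cells.

Put $n_*=\delta^4n/\pi^2$. The following holds up to polylogarithmic factors and a polynomially small error in total variation. If $\pi^2n\gtrsim p$, the data can be turned into the off-diagonal entries of $\Sigma$ plus independent Gaussian noise of variance $1/n_*$. If the variances are known, $\Sigma$ is well conditioned and $n_*\gtrsim p$, the data can be turned into $n_*$ independent rows from $\mathcal N(0,\Sigma)$. The variances themselves are not identifiable in general.

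We prove that $n_*$ is the optimal effective sample size. For fixed $\delta<1$, not even one clean row can be produced from $o(p)$ rows.

## 1 Introduction

In a large table, errors tend to affect scattered cells rather than entire rows. Alqallaf et al. [2] modelled this by letting each cell fail independently. In high dimension almost every row then contains an outlier, and methods that discard rows break down. The usual remedy is to flag suspicious cells [25] and treat them as missing; see [14] for a survey. Flagging cannot succeed when the outliers resemble genuine values.

Missing values alone are better understood. When each cell is observed with probability $\delta$, the covariance can be estimated in operator norm as if $\delta^2n$ complete rows were available [20, 16, 1].

Lounici and Pacreau [21] added independent cell-wise outliers to this model. They bounded the error of a debiased estimator for sub-Gaussian outliers, and proved a lower bound containing a bias term that does not vanish with $n$. They left open a full description of what this contamination costs. For outliers that may be dependent across columns, Loh and Tan [18] obtained entrywise bounds with a similar bias. Each of these results concerns one loss function. None allows a user to apply an arbitrary Gaussian test, confidence set or estimator to contaminated data.

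The tool for such a statement is Le Cam's comparison of experiments [17]. One looks for a randomized map that carries one model to another in total variation; see [3, 19] for recent examples. For covariance matrices this is hard even without outliers, because there are about $p^2$ parameters. A Wishart matrix is close in total variation to a Gaussian matrix only when $n\gg p^3$ [10, 15]. Bresler and Harbuzova [9] went below this barrier for clean data with one sparse spike. Their reductions require either $n\gg p^2$, or $n\gg p$ together with sparsity at most $\sqrt p$ and a signal at the computational threshold.

**Contributions.** We work in the model of [21] with Gaussian rows and $\|\Sigma\|\le1$. We make no assumption on the outlier law of any column.

- With a sample size nearly linear in $p$, we map the contaminated sample to a Gaussian observation of the off-diagonal part of $\Sigma$, with independent noise of known variance (Theorems 2 and 3).
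- From this observation we generate clean independent rows with the true covariances and any prescribed variances that keep the matrix well conditioned (Theorem 5). The bias in [21] is thus confined to the diagonal.
- We show that the effective sample size is optimal up to logarithms (Theorems 1 and 4).

No outlier is ever detected. The main tool is a way of cancelling the cumulants of a statistic whose dimension far exceeds $n$, by adding independent noise (Proposition 1).

## 2 Contamination setting and reductions

Let $n,p\ge2$, and let $X_1,\dots,X_n$ be i.i.d. with law $\mathcal N(0,\Sigma)$ on $\mathbb R^p$. We use the classes
$$\mathcal C=\{\Sigma:0\preceq\Sigma\preceq I\},\qquad \mathcal C_0=\{\Sigma\in\mathcal C:\Sigma\succeq I/4,\ \operatorname{diag}(\Sigma)=I/2\}.$$
Any known bound on $\|\Sigma\|$ reduces to $\mathcal C$ by scaling. Our lower bounds already hold on $\mathcal C_0$.

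**Missing values and cell-wise contamination.** Fix $\delta\in(0,1]$ and $\varepsilon\in[0,1]$. We observe
$$Y_i^{(j)}=\begin{cases}X_i^{(j)}&\text{with probability }\delta,\\ \xi_i^{(j)}\sim Q_j&\text{with probability }\varepsilon(1-\delta),\\ \mathtt{NA}&\text{otherwise.}\end{cases}\tag{1}$$
The choices of case, the outliers $\xi_i^{(j)}$ and the rows $X_i$ are mutually independent. The laws $Q_1,\dots,Q_p$ on $\mathbb R$ are arbitrary. We can see which cells are missing, but not which are outliers. Set
$$\pi=\delta+\varepsilon(1-\delta),\qquad n_*=\frac{\delta^4n}{\pi^2}=\delta^2n\Big(\frac\delta\pi\Big)^2 .$$
Here $\delta/\pi$ is the proportion of genuine values among the visible cells.

**Reductions.** We say that the sample *simulates* a family of laws $(P_\Sigma)$ with error $\alpha$ on a class if some Markov kernel, applied to $Y_1,\dots,Y_n$, has an output law within total variation distance $\alpha$ of $P_\Sigma$. This must hold for every $\Sigma$ in the class and all $Q_1,\dots,Q_p$. The kernel may depend on $\delta$ and $\pi$, but not on $\Sigma$ or the $Q_j$. Any procedure designed for $(P_\Sigma)$ can then be run on the output, and the probability of every event changes by at most $\alpha$.

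**Notations.** We write $\operatorname{off}(A)=(A_{jk})_{j<k}$. Conversely, $\operatorname{mat}(x)$ is the symmetric matrix with zero diagonal and upper entries $x$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $r$th cumulant tensor of a random vector $V$ is $\kappa_r(V)$. Throughout, $\alpha\in(0,1/2]$ and $L=\lceil\log(np/\alpha)\rceil\ge3$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Reduction to a Gaussian matrix

Our first target is
$$\mathcal G(\Sigma,\sigma)=\mathcal N\big(\operatorname{off}(\Sigma),\sigma^2I\big),$$
in which every covariance is observed once, with independent noise.

**Lower bound.** A two-point argument limits the achievable noise level.

**Theorem 1.** *Let $n_*\ge1$. If the sample simulates $\mathcal G(\Sigma,\sigma)$ with error $1/4$ on $\mathcal C_0$, then $\sigma^2\ge c/n_*$.*

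**Non-asymptotic upper bound in total variation.** Our main result attains this level, up to logarithms, jointly for all $\binom p2$ entries.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\pi^2n\ge pL^C$, the sample simulates $\mathcal G(\Sigma,\sigma)$ with error $\alpha$ on $\mathcal C$, where $\sigma^2=L^C/n_*$.*

*Sketch of proof.* We clip the cells, subtract the rows in pairs, and round each difference at random to a sign, or to $0$ when both cells are missing. The law of a sign is determined by its mean, and the outliers cancel in that mean. The resulting vectors $Z_i$ therefore have a law that does not involve the $Q_j$. Up to negligible errors, their moments depend only on $\operatorname{off}(\Sigma)$.

The statistic $\sum_i\operatorname{off}(Z_iZ_i^\top)$ has the right mean up to scale, but it is far from Gaussian. Suppose that we already hold a Gaussian observation of $\operatorname{off}(\Sigma)$ at noise level $2\sigma$. From it we build independent noise that cancels the cumulants of the statistic up to order $L$. This yields a Gaussian observation at level $\sigma$. We start from pure noise and repeat the step $O(L)$ times on fresh rows. ∎

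Several ingredients have earlier sources. Random rounding is the dithering used for one-bit covariance estimation in [13]. Polynomials of a Gaussian vector with prescribed cumulants go back to the Cornish–Fisher expansion; see [12] for a multivariate version. Cumulant expansions along an interpolation appear in [6, 23, 8], and our tensor estimates are related to those of [22, 5]. The difficulty here is that the cumulants depend on the unknown parameter, and that the dimension of the statistic may be almost $n^2$.

**Heterogeneous and unknown contamination rates.** The rate $\delta$ is used only in a final rescaling. Suppose that a cell of column $j$ is genuine with probability $\delta_j\le\pi$, is missing with probability $1-\pi$, and is drawn from $Q_j$ otherwise.

**Theorem 3.** *If $\pi^2n\ge pL^C$, there is a kernel depending only on $(n,p,\pi,\alpha)$ whose output is within total variation distance $\alpha/2$ of*
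$$\mathcal N\Big((\delta_j\delta_k\Sigma_{jk})_{j<k},\ \frac{\pi^2L^C}{n}I\Big),$$
*for all $\Sigma\in\mathcal C$, all $\delta_j$ and all $Q_j$.*

Theorem 2 follows by dividing the output by $\delta^2$. If the missing rates are unknown or unequal, we can fill the missing cells with zeros, regard them as outliers, and take $\pi=1$. The kernel then needs no rate at all.

## 4 Generating clean samples

**Lower bounds.** The variances cannot be recovered in general. If two centered normal laws on $\mathbb R$ are within total variation distance $\varepsilon(1-\delta)/\delta$, suitable outlier laws make their contaminated versions identical. This argument of [11] gives the bias term in [21, Theorem 3]. Two further limits remain when the variances are known.

**Theorem 4.**

*(i) Let $n_*\ge1$. If the sample simulates $\mathcal N(0,\Sigma)^{\otimes m}$ with error $1/4$ on $\mathcal C_0$, then $m\le Cn_*$.*

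*(ii) Fix $\delta\in(0,1)$ and $\varepsilon\in[0,1]$. Let $p\to\infty$ with $\delta^2n\le(1-\delta)^2p/400$. Then the smallest error with which the sample simulates one row from $\mathcal N(0,\Sigma)$ on $\mathcal C_0$ stays bounded away from zero.*

A small effective rank $\operatorname{tr}(\Sigma)/\|\Sigma\|$ does not remove the second obstruction. Indeed, we can divide the matrices of $\mathcal C_0$ by $p$ and append an independent coordinate of unit variance. The problem is no easier, and the effective rank is $3/2$.

**Non-asymptotic upper bound in total variation.** For a diagonal matrix $\Delta$, let $\Sigma_\Delta=\Sigma-\operatorname{diag}(\Sigma)+\Delta$.

**Theorem 5.** *Let $\Delta$ be a given diagonal matrix and let $\tau\in(0,1]$. If*
$$m+p\le\tau^2n_*/L^C,\tag2$$
*then the sample simulates $\mathcal N(0,\Sigma_\Delta)^{\otimes m}$ with error $\alpha$ on $\{\Sigma\in\mathcal C:\Sigma_\Delta\succeq\tau I\}$.*

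When the variances are known and $\Sigma\succeq\tau I$, the choice $\Delta=\operatorname{diag}(\Sigma)$ gives clean rows from $\mathcal N(0,\Sigma)$. For fixed $\tau\le1/4$, their number is optimal up to logarithms by Theorem 4(i).

The oracle of [21] knows the positions of the outliers and deletes them, which corresponds to $\pi=\delta$. Up to logarithms, ignorance of these positions and of the outlier laws therefore costs exactly the factor $(\delta/\pi)^2$ in sample size.

Theorem 5 transfers exact Gaussian inference to contaminated data. For instance, take known variances and regress one coordinate of the generated rows on all the others. The classical Student interval for a coefficient then has coverage within $\alpha$ of its nominal level. This requires no sparsity and holds for $p$ as large as $\tau^2n_*/L^C$.

**Unknown variances.** The choice $\Delta=2I$ is admissible at every contamination level. It gives rows distributed as $X$ plus independent Gaussian noise in each coordinate. When outliers are a small enough fraction of the visible cells, $\Delta$ can be estimated.

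**Corollary 1.** *Assume (2), $\tau I\preceq\Sigma\preceq I$ and $\varepsilon(1-\delta)/\delta\le c\tau$. There is a kernel that outputs a diagonal matrix $\widehat\Delta$ and $m$ rows with the following property. With probability at least $1-\alpha$,*
$$\|\widehat\Delta-\operatorname{diag}(\Sigma)\|\le C\Big(\frac{\varepsilon(1-\delta)}\delta+\sqrt{\frac L{\delta n}}\Big),$$
*and the law of the rows given $\widehat\Delta$ is within $\alpha$ of $\mathcal N(0,\Sigma_{\widehat\Delta})^{\otimes m}$.*

**Computation.** The kernels evaluate explicit polynomials. We prove the upper bounds for every integer $R\in[2,L]$, with $L^C$ replaced by $\ell^C$, where
$$\ell=2Le^{4L/R}.$$
All polynomials involved have degree $O(R^3)$ in $O(np)$ variables. The choice $R=L$ gives the statements above, in quasi-polynomial time. A fixed $R$ gives polynomial time in the real-number model, and loses an additional factor $(np/\alpha)^{O(1/R)}$.

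## 5 Conclusion and future work

For Gaussian data with bounded spectrum and enough rows, independent cell-wise outliers can bias the variances and reduce the sample size to $n_*$. Up to logarithmic factors, they do no other harm.

The proofs use both the Gaussian law of the rows and the independence of the outliers across columns. The power of the logarithm is large, so the construction is not yet a practical procedure. It remains open whether the logarithmic factors are necessary, and whether a polylogarithmic loss is attainable in polynomial time.

---

Appendix A proves the upper bounds and Appendix B the lower bounds. The three lemmas stated in Appendix A.1 are proved in Appendix C.

## A Proofs of upper bounds

Fix an integer $R\in[2,L]$ and set
$$\lambda=\tfrac12e^{-4L/R},\qquad\nu=4R^3,\qquad\rho=2\nu,\qquad K=2\rho R/\lambda .$$
Then $\lambda^R\le e^{-4L}$, and $\rho$, $K$ and $1/\lambda$ are at most $\ell^C$.

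### A.1 Tools and definitions

**Tensors.** We call the indices of a tensor its *legs*. Splitting the legs into two nonempty groups turns the tensor into a matrix, called a *flattening*. For a tensor $\mathsf T$ with at least two legs, $\|\mathsf T\|_\flat$ is the largest operator norm of a flattening.

This norm does not increase under symmetrization. Applying a linear map to one leg multiplies it by at most the norm of that map. If some leg has dimension $D$, then $\|\mathsf T\|_F\le\sqrt D\,\|\mathsf T\|_\flat$.

**Lemma 1.** *Take tensors $\mathsf T_1,\dots,\mathsf T_s$, each with at least two legs, and contract some pairs of legs belonging to different tensors. Suppose that the contractions connect all the tensors, and that each tensor keeps an uncontracted leg. Then the result has $\flat$-norm at most $\prod_i\|\mathsf T_i\|_\flat$.*

**Hermite tensors.** Let $\mathbf g$ be a standard Gaussian vector and put $H_l(y)=\mathbb E(y+\mathrm i\mathbf g)^{\otimes l}$. If $\mathsf T$ has $l$ symmetric input legs and possibly some output legs, $\mathsf T[\cdot]$ denotes contraction on the input legs. We use the following standard facts [24].

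- **(H1)** We have $\mathsf T[H_l(h+y)]=\sum_j\binom lj\mathsf T[h^{\otimes(l-j)}\otimes H_j(y)]$ and $\mathbb EH_l(h+\mathbf g)=h^{\otimes l}$.
- **(H2)** We have $\mathbb E\|\mathsf T[H_l(\mathbf g)]\|_F^2=l!\,\|\mathsf T\|_F^2$. For $l\ge1$ and smooth $\varphi$ with a gradient of polynomial growth, $\mathbb E\,\mathsf T[H_l(\mathbf g)]\varphi(\mathbf g)=\mathbb E\,\mathsf T[H_{l-1}(\mathbf g)\otimes\nabla\varphi(\mathbf g)]$.
- **(H3)** The product $\mathsf S[H_l]\otimes\mathsf T[H_{l'}]$ is a sum over all partial pairings of the inputs of $\mathsf S$ with those of $\mathsf T$. A pairing with $k$ pairs contributes the contracted tensor applied to $H_{l+l'-2k}$.
- **(H4)** The joint cumulant of $s\ge2$ variables $\mathsf T_i[H_{l_i}(\mathbf g)]$ is a sum of contractions. It runs over all complete pairings of the inputs that have no pair inside one tensor and that connect all the tensors.

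**Cumulant expansions.** Let $\mathcal F$ be the set of smooth functions $f:\mathbb R^D\to\mathbb R$ with $\|\nabla^qf\|_F\le\sqrt{q!}\,K^{-q}$ everywhere, for all $q\ge0$. For a random vector $V$ in $\mathbb R^D$, define
$$\operatorname{Rem}(V)=\sup\Big|\mathbb E\langle V,\nabla f(y+uV)\rangle-\sum_{r=1}^R\frac{u^{r-1}}{(r-1)!}\big\langle\kappa_r(V),\mathbb E\nabla^rf(y+uV)\big\rangle\Big| ,$$
where the supremum is over $f\in\mathcal F$, $y\in\mathbb R^D$ and $u\in[0,1]$.

**Lemma 2.**

*(a) If $W$ is bounded and $\|\mathbb EW^{\otimes q}\|_F\le\sqrt{q!}$ for all $q$, then $\operatorname{Rem}(W)\le\lambda^R$.*

*(b) If $U=\sum_{l=1}^{2R^2}\mathsf T_l[H_l(\mathbf g)]$ takes values in $\mathbb R^D$ and $\sum_l\rho^l\|\mathsf T_l\|_\flat\le2\rho$, then $\operatorname{Rem}(U)\le\sqrt D\,\lambda^R$.*

We will also use an elementary count. In the formula that expresses a cumulant of order $r$ through products of moments, the absolute values of the coefficients sum to at most $r^r$.

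**Random signs.** Fix $\omega\in(0,1]$. For $v\in[-1,1]^p$, let $\mathbb E_v$ denote expectation for a vector $Z\in\{-1,0,1\}^p$ with independent coordinates such that
$$\mathbb P(Z_j\ne0)=\omega,\qquad\mathbb E_vZ_j=\omega v_j .\tag3$$
For $M\in\mathbb R^{\binom p2}$, let $\mathbb W_M$ be the linear functional on polynomials in $v$ given by Wick's formula with the matrix $\operatorname{mat}(M)$. That is, a monomial is sent to the sum, over all pairings of its factors, of the products of the corresponding entries. No positivity of $\operatorname{mat}(M)$ is needed.

Define the *ideal moments*
$$\mathsf m_r(M)=\mathbb W_M\big(\mathbb E_v\operatorname{off}(ZZ^\top)^{\otimes r}\big).$$
Let $\mathsf c_r(M)$ be obtained from them by the moment-to-cumulant formula. In particular, $\mathsf c_1(M)=\omega^2M$.

**Lemma 3.** *The map $\mathsf c_r$ is a polynomial of degree at most $r$. If $r\ge2$, $0\le j\le r$ and $\|\operatorname{mat}(M)\|\le1$, its $j$th derivative, viewed as a tensor with $r+j$ legs, satisfies*
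$$\|\nabla^j\mathsf c_r(M)\|_\flat\le(2r)^{6r}\,\omega^2\,p^{(r+j-2)/2}.$$

### A.2 Cancelling cumulants that depend on an unknown parameter

Let $\mathcal A$ be the space of polynomials $a(x,w)$ on $\mathbb R^N\times\mathbb R^D$ in which every monomial has degree at least two in $w$. For $\theta\in\mathbb R^N$, expand
$$a((\theta,0)+h)=\sum_{l\ge2}\mathsf S_l[h^{\otimes l}]$$
with symmetric tensors $\mathsf S_l$, and put
$$[a]_\theta=\sum_l\rho^l\|\mathsf S_l\|_\flat .$$
Below, $g_0\in\mathbb R^N$ and $g,g'\in\mathbb R^D$ are standard Gaussian vectors, independent of each other and of everything else.

**Proposition 1.** *Let $b\in\mathcal A$ have degree at most $2R$. There is a polynomial map $\Psi:\mathbb R^{N+D}\to\mathbb R^D$, depending only on $b$ and $R$, with the following property.*

*Let $\theta$ satisfy $[b]_\theta\le\lambda/\rho^2$. Let $S$ be a sum of $n'\ge0$ independent centered vectors, each satisfying the hypothesis of Lemma 2(a). Let $F\succeq-I$ be a symmetric matrix such that*
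$$\big\|\kappa_r(S)+\nabla_w^rb(\theta,0)-F\,\mathbf 1_{r=2}\big\|_F\le\eta\qquad(2\le r\le R).$$
*Then the law of $S+\Psi(\theta+g_0,g)+Kg'$ is within total variation distance*
$$\eta+(2\sqrt D+n')\lambda^R$$
*of $\mathcal N(0,(1+K^2)I+F)$.*

The correction uses $\theta$ only through the noisy observation $\theta+g_0$.

*Proof.* Write $\mathbf g=(g_0,g)$ and $[\cdot]=[\cdot]_\theta$.

*Step 1: construction.* For $a\in\mathcal A$, define the real polynomial maps
$$A_a(x,w)=\int_0^1(\nabla_wa)(x,tw)\,dt,\qquad\Phi_a(y)=\mathbb EA_a(y+\mathrm i\mathbf g).$$
Then $\langle w,A_a(x,w)\rangle=a(x,w)$, and $\mathbb E\Phi_a(y+\mathbf g)=A_a(y)$ by (H1).

Let $\mathcal K_s(a_1,\dots,a_s)(x,w)$ be the joint cumulant of the $s$ scalar variables
$$\big\langle w,\Phi_{a_i}((x,w)+\mathbf g)\big\rangle,\qquad1\le i\le s.$$
The map $\mathcal K_s$ is multilinear with values in $\mathcal A$, and $\mathcal K_1(a)=a$. Define $a_1=b$ and, for $2\le k\le R$,
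$$a_k=-\sum_{s=2}^k\frac1{s!}\sum_{\substack{k_1+\dots+k_s=k\\k_i\ge1}}\mathcal K_s(a_{k_1},\dots,a_{k_s}).\tag4$$
Set $\bar a=a_1+\dots+a_R$ and $\Psi(x,w)=w+\Phi_{\bar a}(x,w)$. None of these objects depends on $\theta$.

*Step 2: norm estimates.* Let $a\in\mathcal A$ have Taylor tensors $\mathsf S_l$. The Taylor tensor $\mathsf T_{l-1}$ of $A_a$ at $(\theta,0)$ has one output leg and $l-1$ input legs. It equals $l$ times an average of images of $\mathsf S_l$ under maps of norm at most one on each leg. Hence
$$\Phi_a((\theta,0)+y)=\sum_{l\ge2}\mathsf T_{l-1}[H_{l-1}(y)],\qquad\|\mathsf T_{l-1}\|_\flat\le l\|\mathsf S_l\|_\flat.\tag5$$

Take $s\ge2$ polynomials $a'_1,\dots,a'_s\in\mathcal A$ whose degrees sum to at most $\nu$. By (H1) and (H4), the value of $\mathcal K_s(a'_1,\dots,a'_s)$ at $(\theta,0)+h$ is a sum of terms of the following form. We choose one tensor $\mathsf T_{l_i-1}$ for each $a'_i$. We pair some input legs of different tensors so that all the tensors are connected. We insert $h$ in the remaining inputs, and the $w$-component of $h$ in the outputs.

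A term with $k$ pairs is homogeneous of degree $\sum_il_i-2k$ in $h$. For given $l_1,\dots,l_s$, there are at most $\nu^{2k}$ such terms. Output legs are never paired, so Lemma 1 applies. Since $\sum_{k\ge1}(\nu/\rho)^{2k}\le1$, we obtain
$$[\mathcal K_s(a'_1,\dots,a'_s)]\le\nu^s\prod_i[a'_i]\le\nu^{-2}\prod_i\big(\nu^2[a'_i]\big).\tag6$$
The degree of $\mathcal K_s$ is at most the sum of the degrees of its arguments. Thus $\deg a_k\le2Rk$, and (6) applies to any $s\le R$ of the $a_k$.

Put $y_k=\nu^2[a_k]\lambda^{-k}$. By hypothesis, $y_1\le1/4$. If $\sum_{j<k}y_j\le1/2$, then (4) and (6) give
$$\sum_{j\le k}y_j\le\frac14+\sum_{s\ge2}\frac{2^{-s}}{s!}<\frac12 .$$
By induction, $\sum_{k\le R}y_k\le1/2$. In particular $[\bar a]\le1$. By (5), the vector $U=\Psi(\theta+g_0,g)$ is centered and satisfies the hypothesis of Lemma 2(b).

*Step 3: cumulants of $U$.* For every polynomial $P$,
$$\mathbb E\,e^{\langle w,g\rangle}P(\mathbf g)=e^{|w|^2/2}\,\mathbb EP(\mathbf g+(0,w)).$$
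Apply this to the powers of $\langle w,\Phi_{\bar a}((\theta,0)+\cdot)\rangle$. As formal power series in $w$, we get
$$\log\mathbb Ee^{\langle w,U\rangle}=\frac{|w|^2}2+\sum_{s\ge1}\frac1{s!}\mathcal K_s(\bar a,\dots,\bar a)(\theta,w).$$
The term of index $s$ vanishes to order $s$ at $w=0$. Only $s\le R$ therefore affects the first $R$ cumulants. By (4), the sum over $s\le R$ equals $b+b'$, where
$$b'=\sum_{s=2}^R\frac1{s!}\sum_{\substack{1\le k_i\le R\\k_1+\dots+k_s>R}}\mathcal K_s(a_{k_1},\dots,a_{k_s}).$$
Step 2 gives $[b']\le\lambda^R$. For $2\le r\le R$ it follows that
$$\big\|\kappa_r(U)-I\,\mathbf 1_{r=2}-\nabla_w^rb(\theta,0)\big\|_F\le r!\,\rho^{-r}\sqrt D\,\lambda^R\le\sqrt D\,\lambda^R.\tag7$$

*Step 4: total variation.* For a Borel set $E$, put $f(y)=\mathbb P(y+Kg'\in E)$. Then
$$\nabla^qf(y)=K^{-q}\,\mathbb E\big[\mathbf 1_E(y+Kg')H_q(g')\big].$$
By duality, the Cauchy–Schwarz inequality and (H2), $f\in\mathcal F$.

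Let $V=S+U$, and let $V'\sim\mathcal N(0,I+F)$ be independent of $V$. Put $V_u=uV+\sqrt{1-u^2}\,V'$. Gaussian integration by parts gives
$$\frac d{du}\mathbb Ef(V_u)=\mathbb E\langle V,\nabla f(V_u)\rangle-u\big\langle I+F,\mathbb E\nabla^2f(V_u)\big\rangle .$$
Apply Lemma 2 to each of the $n'+1$ independent summands of $V$, conditionally on the others and on $V'$. Cumulants add, so (7) bounds the absolute value of the derivative by
$$(n'+\sqrt D)\lambda^R+\big(\eta+\sqrt D\lambda^R\big)\sum_{r\ge2}\frac{\sqrt{r!}}{(r-1)!}K^{-r}.$$
The last sum is at most one. Integrating over $u\in[0,1]$ completes the proof. ∎

### A.3 Proof of Theorems 2 and 3

It suffices to prove Theorem 3. Set
$$\omega=1-(1-\pi)^2\in[\pi,2\pi],\qquad T=5\sqrt{RL},\qquad J=3L,\qquad n'=\lfloor n/(2J)\rfloor,$$
$$n_1=\omega^2n',\qquad\Lambda=2\rho^4(2R)^6/\lambda,\qquad\sigma=\Lambda\sqrt{(1+K^2)/n_1}.$$
If $\pi^2n\ge p\ell^C$ with $C$ large enough, then
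$$n_1\ge p\quad\text{and}\quad2\sigma\sqrt p\le1.\tag8$$
We divide the rows into $J$ batches, each made of $n'$ disjoint pairs.

*Step 1: eliminating the outlier laws.* Let $\bar y$ denote $y$ clipped to $[-T,T]$, with $\overline{\mathtt{NA}}=0$. Fix $\beta\in(0,1]$. Consider a pair of observed rows $Y,Y'$ with underlying clean rows $X,X'$.

Set $Z_j=0$ if both cells of column $j$ are missing. Otherwise draw $Z_j\in\{-1,1\}$ with mean $\beta(\bar Y^{(j)}-\bar Y'^{(j)})/(2T)$, independently over $j$. We have
$$\mathbb E[\bar Y^{(j)}\mid X,X']=\delta_j\bar X^{(j)}+(\pi-\delta_j)\int\bar y\,dQ_j(y),$$
and the integral cancels in the difference. Given $(X,X')$, the vector $Z$ therefore has independent coordinates and satisfies (3) with
$$v_j=\frac{\beta\delta_j}{2T\omega}\big(\bar X^{(j)}-\bar X'^{(j)}\big)\in[-1,1].$$
Its law does not depend on the $Q_j$.

*Step 2: comparison with the ideal moments.* Define $v^*$ in the same way as $v$, but without clipping. It is a centered Gaussian vector with covariance at most $I/(2T^2)$. Let $M=\operatorname{off}(\operatorname{Cov}v^*)$, so that
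$$M_{jk}=\frac{\beta^2\delta_j\delta_k}{2T^2\omega^2}\Sigma_{jk},\qquad\|\operatorname{mat}(M)\|\le1.\tag9$$

For $r\le R$, each entry of $\mathbb E_v\operatorname{off}(ZZ^\top)^{\otimes r}$ is a power of $\omega$ times a product of at most $2R$ *distinct* coordinates of $v$. Wick's formula for such a product involves no variance. Replacing $v$ by $v^*$ and taking expectations therefore gives exactly $\mathsf m_r(M)$.

Each $v_j^*$ has $L^{4R}$ norm at most one, so these products have $L^2$ norm at most one. The products for $v$ and $v^*$ differ with probability at most $8Re^{-T^2/2}$. Hence the true and ideal moments have entries bounded by one, and they differ entrywise by at most $\eta_0=2\sqrt{8R}\,e^{-T^2/4}$.

From the $n'$ sign vectors $Z_{(1)},\dots,Z_{(n')}$ of one batch, form
$$\bar S=\frac1{\Lambda\sqrt{n_1}}\sum_{i=1}^{n'}\operatorname{off}\big(Z_{(i)}Z_{(i)}^\top\big).$$
The moment-to-cumulant formula gives, for $1\le r\le R$,
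$$\Big\|\kappa_r(\bar S)-\frac{n'}{(\Lambda\sqrt{n_1})^r}\mathsf c_r(M)\Big\|_F\le np^RR^{R+1}\eta_0\le e^{-4L}.\tag{10}$$
In particular, $\mathbb E\bar S$ is within $e^{-4L}$ of $\sqrt{n_1}\,M/\Lambda$.

*Step 3: the summands satisfy Lemma 2(a).* For $z\in[-1,1]^p$, write
$$\langle z,Z\rangle=\langle z,Z-\omega v\rangle+\omega\langle z,v\rangle .$$
Hoeffding's inequality applies to the first term, conditionally on $v$. The second term is a centered $\sqrt p$-Lipschitz function of a standard Gaussian vector. Thus $\langle z,Z\rangle$ is sub-Gaussian with variance proxy $Cp$.

Let $Z'$ be an independent copy of $Z$, and put $O=\operatorname{off}(ZZ^\top)$ and $O'=\operatorname{off}(Z'Z'^\top)$. Since $|\langle O,O'\rangle|\le\langle Z,Z'\rangle^2+p$, we have for all $q$
$$\|\mathbb EO^{\otimes q}\|_F^2=\mathbb E\langle O,O'\rangle^q\le q!\,(Cp)^q.$$
By the binomial expansion, the centered moments have norm at most $2^q\sqrt{q!}\,(Cp)^{q/2}$. Our assumption gives $n_1\ge4Cp$ once its exponent is large enough. The summands of $S=\bar S-\mathbb E\bar S$ then satisfy the hypothesis of Lemma 2(a).

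*Step 4: halving the noise.* Suppose that, independently of the batch, we are given $M+2\sigma g_0$. Put $\theta=M/(2\sigma)$ and $N=D=\binom p2$, so that we know $\theta+g_0$. Define
$$b(x,w)=-\sum_{r=2}^R\frac{n'}{r!\,(\Lambda\sqrt{n_1})^r}\big\langle\mathsf c_r(2\sigma x),w^{\otimes r}\big\rangle .$$
This is a known element of $\mathcal A$ of degree at most $2R$. By Lemma 3 and (8),
$$[b]_\theta\le\sum_{r=2}^R\sum_{j=0}^r\frac{\rho^{r+j}(2r)^{6r}}{\Lambda^r}\Big(\frac p{n_1}\Big)^{(r-2)/2}(2\sigma\sqrt p)^j\le\sum_{r\ge2}\Big(\frac{2\rho^2(2R)^6}\Lambda\Big)^r\le\frac\lambda{\rho^2}.$$
By (10), Proposition 1 applies with $F=0$ and $\eta=e^{-4L}$. Consider the observable vector
$$\frac\Lambda{\sqrt{n_1}}\big(\bar S+\Psi(\theta+g_0,g)+Kg'\big).$$
Including the error in the mean of $\bar S$, its law is within $(2+2p+n)e^{-4L}\le3np\,e^{-4L}$ of $\mathcal N(M,\sigma^2I)$.

*Step 5: starting from pure noise.* In batch $t\in\{0,\dots,J-1\}$, use $\beta=2^{-t/2}$. By (9), the parameter of this batch is $M_t=2^{-t}M_0$. Doubling an observation from $\mathcal N(M_{t+1},\sigma^2I)$ gives exactly the input that Step 4 requires for $M_t$.

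We run Step 4 for $t=J-1,\dots,0$. For the first input we use $\mathcal N(0,\sigma^2I)$ in place of $\mathcal N(M_J,\sigma^2I)$, where $M_J=2^{-J}M_0$. This costs at most $|M_J|/\sigma\le2^{-J}\sqrt{np}$ in total variation.

The batches are independent, so the errors add. Since $np\le\alpha e^L$ and $L\ge3$, the final output is within
$$9Lnp\,e^{-4L}+2^{-3L}\sqrt{np}\le\alpha/2$$
of $\mathcal N(M_0,\sigma^2I)$.

Multiply the output by $2T^2\omega^2$. The mean of the Gaussian law becomes $(\delta_j\delta_k\Sigma_{jk})_{j<k}$, and its variance is at most $\ell^C\pi^2/n$. Adding independent noise brings the variance to the stated value. ∎

### A.4 Proof of Theorem 5 and Corollary 1

**Theorem 5.** Since $n_*\le\pi^2n$, condition (2) allows us to apply Theorem 3. At a cost of $\alpha/2$, we may assume that we hold an exact Gaussian observation of $\operatorname{off}(\Sigma)$. Adding and subtracting independent Gaussian noise of the same variance splits it into two independent observations. Each has noise variance $\sigma^2\le\ell^C/n_*$.

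Let $\Sigma_0$ be the symmetric matrix with diagonal $\Delta$ whose off-diagonal entries are given by the first observation. The standard bound on the norm of a Gaussian matrix shows that, with probability at least $1-e^{-2L}$,
$$\|\Sigma_0-\Sigma_\Delta\|\le C\sigma\sqrt{p+L}\le\tau/2 .$$
Condition on such a $\Sigma_0$, and take its Cholesky factorization $\Sigma_0=PP^\top$. Then $\|P^{-1}\|^2\le2/\tau$. (If $\Sigma_0$ is not positive definite, the kernel outputs zeros.)

The second observation gives $\theta+g_0$, where $\theta=\operatorname{off}(\Sigma)/\sigma$. For $w=(w_1,\dots,w_m)\in\mathbb R^{mp}$, define
$$A(x)=P^{-1}\big(\Delta+\sigma\operatorname{mat}(x)\big)P^{-\top}-I,\qquad b(x,w)=\frac{1+K^2}2\sum_{i=1}^mw_i^\top A(x)w_i .$$
We have $\|A(\theta)\|\le C\sigma\sqrt{p+L}/\tau$. The three flattenings of the trilinear form $\sum_iw_i^\top\operatorname{mat}(x)w_i'$ have norms $\sqrt{2m}$, $\sqrt{p-1}$ and $\sqrt{p-1}$. Hence
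$$[b]_\theta\le C(1+K^2)\rho^3\,\frac{\sigma\sqrt{m+p+L}}\tau\le\frac\lambda{\rho^2},$$
provided that the exponent in (2) is large enough.

Apply Proposition 1 with $S=0$, $\eta=0$ and $F=(1+K^2)\,I_m\otimes A(\theta)$. The last display ensures $\|F\|\le1$. We obtain a vector whose law is within $2\sqrt{mp}\,e^{-4L}$ of
$$\mathcal N\big(0,(1+K^2)P^{-1}\Sigma_\Delta P^{-\top}\big)^{\otimes m}.$$
Multiply each block by $P/\sqrt{1+K^2}$. Since $m\le n$, the total error is at most $\alpha/2+e^{-2L}+2\sqrt{np}\,e^{-4L}\le\alpha$. ∎

**Corollary 1.** Use the first half of the rows. Let $\widehat\Delta_{jj}^{1/2}$ be the median absolute value of the visible cells of column $j$, divided by the median of $|\mathcal N(0,1)|$.

Given the missing pattern, these cells are i.i.d. Their law is within total variation distance $\varepsilon(1-\delta)/\delta$ of $\mathcal N(0,\Sigma_{jj})$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the following holds with probability at least $1-\alpha$. Every column has at least $\pi n/8$ visible cells, and its empirical distribution function is uniformly within $\varepsilon(1-\delta)/\delta+C\sqrt{L/(\delta n)}$ of that of $\mathcal N(0,\Sigma_{jj})$.

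The density of $|\mathcal N(0,1)|$ is bounded below near its median, which gives the bound on $\widehat\Delta$. Under the assumptions, this bound is at most $\tau/2$. Conditionally on $\widehat\Delta$, apply Theorem 5 to the other half of the rows, with $\tau/2$ in place of $\tau$. ∎

## B Proofs of lower bounds

### B.1 Proof of Theorems 1 and 4(i)

Take $Q_j=\mathcal N(0,1/2)$ for all $j$. Let $\Sigma^{(0)}=I/2$. Let $\Sigma^{(1)}$ differ from it only by a correlation $\varrho=1/(10\sqrt{n_*})$ between the first two coordinates. Both matrices lie in $\mathcal C_0$.

The two laws of an observed row differ only when its first two cells are visible, which has probability $\pi^2$. Given this event, both cells are genuine with probability $(\delta/\pi)^2$, and otherwise they are independent. The $\chi^2$ divergence between the two laws of a row is therefore
$$\pi^2\Big(\frac\delta\pi\Big)^4\frac{\varrho^2}{1-\varrho^2}.$$
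The Kullback–Leibler divergence between the samples is thus at most $1/99$. By Pinsker's inequality, their total variation distance is below $0.08$. A simulation with error $1/4$ forces the two target laws to be within $0.58$ of each other.

In Theorem 1, the target means differ by $\varrho/2$, so $\sigma\ge c\varrho$.

In Theorem 4(i), the Hellinger affinity between the two laws of one clean row is
$$(1-\varrho^2)^{1/4}(1-\varrho^2/4)^{-1/2}\le e^{-\varrho^2/8}.$$
Hence $1-e^{-m\varrho^2/8}\le0.58$, which gives $m\le Cn_*$. ∎

### B.2 Proof of Theorem 4(ii)

Put $x=(1-\delta)/20$ and $y=x^2/\delta^2$. Extra rows can be discarded, so we may take $n=\lfloor yp\rfloor$. Let every $Q_j$ be the point mass at zero.

Draw $\zeta$ uniformly from $\{-1,1\}^p$ and put $v=\zeta/\sqrt p$. The matrix $(I+vv^\top)/(2+2/p)$ lies in $\mathcal C_0$, and we rescale it to $I+vv^\top$. The information in the sample is then carried by the matrix
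$$\mathbf Y=d\odot(G+uv^\top).$$
Here $\odot$ is the entrywise product, $d$ has i.i.d. Bernoulli($\delta$) entries, and $G$ and $u$ have standard Gaussian entries. Let $\mathbf Y_i$ be row $i$ of $\mathbf Y$, and let $p_i$ be its number of nonzero entries. The posterior law of $\zeta$ is proportional to
$$\exp\big(\tfrac12\zeta^\top W\zeta\big),\qquad W=\sum_i\frac{\mathbf Y_i\mathbf Y_i^\top}{p+p_i}.$$

*The spectrum of $W$ is narrow.* The *width* of a symmetric matrix is the difference between its extreme eigenvalues. Width is subadditive. All limits below are in probability.

Put $G'=d\odot G$, and write $\mathbf Y=G'+\delta uv^\top+E$ with $E_{ij}=u_i(d_{ij}-\delta)v_j$. Then
$$\|E\|\le\|u\|_\infty\,\|(d_{ij}-\delta)\|/\sqrt p=O(\sqrt{\log p}),$$
so $E$ contributes $o(1)$ to $\mathbf Y^\top\mathbf Y/p$. Three terms remain.

- By the Bai–Yin theorem [4], the spectrum of $G'^\top G'/p$ lies asymptotically in $[\delta(\sqrt y-1)_+^2,\ \delta(\sqrt y+1)^2]$. This interval has length at most $\delta+4x$.
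- We have $|G'^\top u|^2=(1+o(1))\delta np$. The cross term $\delta(G'^\top uv^\top+vu^\top G')/p$ therefore has width at most $2x+o(1)$.
- The term $\delta^2|u|^2vv^\top/p$ has width $x^2+o(1)$, and $x^2\le x$.

Moreover, $\max_i|p_i/p-\delta|\to0$. On an event $\Omega$ that is determined by the data and has probability tending to one, the width of $W$ is therefore less than
$$\gamma=\frac{\delta+8x}{1+\delta}<\frac12 .$$

*The posterior covariance is small.* We use the Gaussian decomposition of [7]. Adding a multiple of $I$ to $W$ does not change the posterior. On $\Omega$ we may thus assume that $0\prec W\preceq\gamma I$.

Given $\zeta$, draw $h\sim\mathcal N(W\zeta,W)$. Given $h$, the signs $\zeta_j$ are independent with means $\tanh h_j$. The density of $h$ is proportional to
$$\exp\big(-\tfrac12h^\top W^{-1}h\big)\prod_j\cosh h_j .$$
It is $(\gamma^{-1}-1)$-strongly log-concave, so it satisfies a Poincaré inequality with constant $\gamma/(1-\gamma)$. The posterior is symmetric. The law of total variance then gives, for every $z\in\mathbb R^p$,
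$$\mathbb E\big[\langle z,\zeta\rangle^2\mid\text{data}\big]\le|z|^2+\frac\gamma{1-\gamma}|z|^2=\frac{|z|^2}{1-\gamma}.$$

*Conclusion.* Let $\widetilde X$ be the output of any kernel. Given the data, it is independent of $\zeta$. Choose $t>1$ with $t/(1-\gamma)<2$. Then
$$\mathbb E\Big[\langle v,\widetilde X\rangle^2\,\mathbf 1_\Omega\,\mathbf 1_{|\widetilde X|^2\le tp}\Big]\le\frac t{1-\gamma}<2 .$$
Suppose that the simulation error tends to zero along a subsequence. Then $\langle v,\widetilde X\rangle$ converges in law to $\mathcal N(0,2)$, and both indicators tend to one. By Fatou's lemma, the lower limit of the expectation is at least $2$. This is a contradiction. ∎

## C Proofs of technical results

### C.1 Proof of Lemma 1

First consider two tensors $\mathsf S$ and $\mathsf T$. Split their uncontracted legs into two nonempty groups, called left and right. Both tensors have an uncontracted leg. After exchanging their names if necessary, $\mathsf S$ therefore has a right leg and $\mathsf T$ has a left leg.

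View $\mathsf S$ as a map from its right legs to its left and contracted legs. View $\mathsf T$ as a map from its right and contracted legs to its left legs. Both maps are flattenings. Up to the order of the legs, the flattening of the contracted tensor is
$$(\mathrm{Id}\otimes\mathsf T)(\mathsf S\otimes\mathrm{Id}).$$
Its norm is at most $\|\mathsf S\|_\flat\|\mathsf T\|_\flat$.

In general, order the tensors so that each is connected to an earlier one. Add them one at a time, performing at once all contractions with the earlier tensors. The two-tensor case applies at every step. ∎

### C.2 Proof of Lemma 2

**(a)** Write $\mu_q=\mathbb EW^{\otimes q}$ and $\kappa_r=\kappa_r(W)$. The moment-to-cumulant formula gives $\|\kappa_r\|_F\le r^r\sqrt{r!}$.

Every $f\in\mathcal F$ equals its Taylor series, and $W$ is bounded. Expanding at $y$, the expression inside $\operatorname{Rem}(W)$ equals
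$$\sum_{q\ge1}u^{q-1}\Big\langle\nabla^qf(y),\ \frac{\mu_q}{(q-1)!}-\sum_{r=1}^{\min(q,R)}\frac{\kappa_r\otimes\mu_{q-r}}{(r-1)!\,(q-r)!}\Big\rangle .$$
The tensor $\mu_q$ is the symmetrization of $\sum_{r=1}^q\binom{q-1}{r-1}\kappa_r\otimes\mu_{q-r}$. The terms with $q\le R$ therefore vanish. For $q>R$, the term is bounded by
$$K^{-q}\Big(q+\sum_{r=1}^Rr^{r+1}\binom qr^{1/2}\Big)\le K^{-q}\big(q+R^{R+2}2^{q/2}\big)\le(4R/K)^q\le\lambda^q .$$
Since $\lambda\le1/2$, the sum over $q>R$ is at most $\lambda^R$.

**(b)** For a tensor-valued polynomial $\Gamma=\sum_l\mathsf S_l[H_l(\mathbf g)]$, put $\mathfrak n(\Gamma)=\sum_l\rho^l\|\mathsf S_l\|_\flat$. Define $\Gamma_1=U$. Given $\Gamma_r=\sum_l\mathsf S_l[H_l(\mathbf g)]$, define
$$\Gamma_{r+1}=\sum_{l\ge1}\sum_i\mathsf S_l[H_{l-1}(\mathbf g)\otimes\mathbf e_i]\otimes\partial_iU,$$
where $(\mathbf e_i)$ is the standard basis. By (H2),
$$\mathbb E\langle\Gamma_r,\nabla^rf(y+uU)\rangle=\big\langle\mathbb E\Gamma_r,\mathbb E\nabla^rf(y+uU)\big\rangle+u\,\mathbb E\big\langle\Gamma_{r+1},\nabla^{r+1}f(y+uU)\big\rangle .$$

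For a scalar polynomial of $\mathbf g$, the cumulant formula of Nourdin and Peccati [23] states that this recursion gives $\mathbb E\Gamma_r=\kappa_r/(r-1)!$. Apply it to $\langle w,U\rangle$ for every $w$. It shows that the symmetrization of $\mathbb E\Gamma_r$ is $\kappa_r(U)/(r-1)!$. Iterating the last display, we get
$$\operatorname{Rem}(U)\le\sqrt{(R+1)!}\;K^{-(R+1)}\,\mathbb E\|\Gamma_{R+1}\|_F .$$

For $r\le R+1$, the degree of $\Gamma_r$ is at most $2R^2(R+1)\le\nu$. We have $\partial_iU=\sum_{l'}l'\,\mathsf T_{l'}[H_{l'-1}(\mathbf g)\otimes\mathbf e_i]$. By (H3), each pair $(\mathsf S_l,\mathsf T_{l'})$ contributes to $\Gamma_{r+1}$ through contractions along $k\ge1$ pairs of legs. For each $k$, their total multiplicity is at most $l'(ll')^{k-1}\le\nu^{2k}$.

Both tensors keep their output legs, so Lemma 1 gives
$$\mathfrak n(\Gamma_{r+1})\le\mathfrak n(\Gamma_r)\,\mathfrak n(U)\sum_{k\ge1}(\nu/\rho)^{2k}\le2\rho\,\mathfrak n(\Gamma_r).$$
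For $l\le\nu$ we have $\sqrt{l!}\le\rho^l$. By (H2),
$$\mathbb E\|\Gamma_{R+1}\|_F\le\sqrt D\,\mathfrak n(\Gamma_{R+1})\le\sqrt D\,(2\rho)^{R+1}.$$
Therefore $\operatorname{Rem}(U)\le\sqrt D\,(2\rho\sqrt{R+1}/K)^{R+1}\le\sqrt D\,\lambda^R$. ∎

### C.3 Proof of Lemma 3

*Diagram expansion.* Under $\mathbb E_v$, a moment of $Z_i$ of positive order equals $\omega$ if the order is even, and $\omega v_i$ if it is odd. The $l$th cumulant of $Z_i$ is therefore a polynomial $q_l(v_i)$. Its monomials have degree at most $l$ and the same parity as $l$. The absolute values of its coefficients sum to at most $\omega l^l$. By independence,
$$\mathbb E_v\prod_{t=1}^{2r}Z_{i_t}=\sum_{\mathcal P}\mathbf 1\{i\text{ is constant on each block of }\mathcal P\}\prod_{B\in\mathcal P}q_{|B|}(v_{i_B}),$$
where $\mathcal P$ runs over the partitions of the *positions* $1,\dots,2r$.

Apply $\mathbb W_M$ to this identity. The result is a sum over *diagrams*, each of which consists of:

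- a partition $\mathcal P$, whose blocks we call *vertices*;
- one monomial of $q_{|B|}$ at each vertex $B$;
- a pairing of all the factors of these monomials, whose pairs we call *edges*.

An edge between $B$ and $B'$ carries the factor $\operatorname{mat}(M)_{i_Bi_{B'}}$. A loop gives zero, so we discard diagrams with loops. There are at most $r$ edges.

The positions $2t-1$ and $2t$ together index one leg of $\mathsf m_r$, and we call them a *couple*. A diagram is *connected* if its edges and couples together connect all its vertices. The value of a diagram is the product of the values of its connected components. By Möbius inversion, $\mathsf c_r$ is the sum over connected diagrams. In particular, its degree is at most $r$.

The two indices of a couple are distinct, so a nonzero diagram has at least two vertices. There are at most $(2r)^{2r}$ partitions and at most $(2r)^r$ pairings. For each partition, the absolute coefficients of the monomials sum to at most $\omega^2(2r)^{2r}$. The total absolute weight of the diagrams is thus at most $\omega^2(2r)^{5r}$.

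*Derivatives.* Differentiating in $M$ removes an edge and replaces it by a new couple, with one position at each endpoint. For $j$ derivatives there are at most $r^j$ choices. The map $\operatorname{mat}$ has norm $\sqrt2$ and the map $\operatorname{off}$ has norm one. Since $r^j2^{j/2}\le(2r)^r$, it remains to prove the following claim.

*Claim.* Regard one differentiated diagram, without its coefficient, as a tensor with $r+j$ legs in $\mathbb R^p\otimes\mathbb R^p$. Then each of its flattenings has norm at most $p^{(r+j-2)/2}$.

The differentiated diagram is still connected. At each vertex, the number of positions plus the number of edge ends is still even. Call *clusters* the components formed by the remaining edges alone. Every cluster contains a positive even number of positions.

Now regard each position as a separate leg of dimension $p$. The diagram is then the tensor product of its clusters. Within a cluster, each vertex is a diagonal tensor $\sum_i\mathbf e_i^{\otimes l}$ with $l\ge2$, which has $\flat$-norm one. Each vertex has at least one position, and each edge matrix has norm at most one. By Lemma 1, a cluster has $\flat$-norm at most one, and hence Frobenius norm at most $\sqrt p$.

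Split the couples into two nonempty groups. The norm of this flattening is a product over clusters. A cluster that meets both groups contributes at most $1$, and any other cluster contributes at most $\sqrt p$.

By connectivity, some cluster meets both groups. If two or more do, they contain at least four positions in total. If only one does, it has an even number of positions in each group, because both groups and all the other clusters contain even numbers of positions. It then also contains at least four positions.

The other clusters therefore contain at most $2(r+j)-4$ positions, so there are at most $r+j-2$ of them. This proves the claim and the lemma. ∎
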